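# Square-Summable Forgetting Is the Threshold for Guaranteed $L_2$-Stable Training of Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A Recurrent Neural Network (RNN) trained in real time must learn from disturbed measurements. A basic requirement on such training is $L_2$ stability: a disturbance of finite energy should cause an error of finite energy. For linear filters, the Least Mean Square algorithm meets this requirement with the optimal gain of one [1]. Wu, Yang and Song [2] pursue it for RNN through their Robust Adaptive Gradient Descent algorithm. Their analysis treats one layer at a time and counts the mismatch of the rest of the network as part of the disturbance. This leaves open when any algorithm can be $L_2$-stable with respect to the measurement disturbance alone.

The answer should depend on how fast the network forgets its initial state. Forgetting without a rate is Jaeger's echo state property [3]. Miller and Hardt [4] and Schiller et al. [5] analyse training under exponential forgetting, while Mayer [6] shows that critical networks can forget by a power law. Dogariu, Brahmbhatt and Hazan [7] bound the prediction error for nonexpansive systems. For general function classes without disturbance, Daskalakis and Golowich [8] bound the cumulative error by multiscale aggregation. Doron-Arad, Mehalel and Mossel [9] bound it by an entropy integral, and they ask for an extension to disturbed data. To our knowledge, the forgetting rate at which stable training can become impossible has not been identified.

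This chapter determines that rate for networks with Lipschitz activations and compact sets of weights, inputs and states. Suppose the effect of the initial state after $k$ steps is $O(\beta(k))$, where $\beta$ decreases to zero.

- If $\sum\beta(k)^2<\infty$, every $L_2$ gain above one is attainable (Theorem 1). The algorithm aggregates infinitely many networks, and no efficiency is claimed.
- If $\sum\beta(k)^2=\infty$, there is a network with seven hidden neurons and one unknown weight for which **no algorithm** is $L_2$-stable, even without disturbance. Two of its three feedback nodes are unmeasured. If all nodes are measured, as in [2], such networks still force arbitrarily large gains (Theorem 2).
- Analytic activations do not move the critical exponent. Training is impossible for a tanh network whose measured output forgets at rate $k^{-1/2}$ (Theorem 3). For each $p<1/2$, it is impossible for a tanh network whose *entire state* forgets at rate $k^{-p}$ (Theorem 4). These networks have unmeasured nodes, and their forgetting is uniform over a compact input set and an invariant neighbourhood of the origin.

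The lower bounds allow the algorithm unlimited memory and computation. No choice of learning rates, dead zones or normalization factors can avoid them. None of the proofs relies on the results of [2].

Section 2 defines the model and the algorithm. Section 3 gives the preliminaries, the stability theorem and the three constructions in increasing order of difficulty. Section 4 concludes.

## 2. Network model and multiscale learning algorithm

Consider the network

$$X(k)=V\,\Phi\big(W[u(k)^T,\;X(k-1)^T,\;1]^T\big),\qquad k\ge1, \tag{1}$$

where $X(k)\in R^n$ holds the feedback nodes and $\Phi$ applies a Lipschitz scalar activation to each hidden neuron. Longer delay lines can be built from neurons with identity activation. A *model* consists of such an architecture, a compact weight set $\Theta$, a compact input set $U$, and a compact state set $\mathcal X$ that is invariant for all these weights and inputs.

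The command signal $d(k)$ consists of the first $l$ entries of $X(k)$, and the measurement is $y(k)=d(k)+\varepsilon(k)$. An *algorithm* is any deterministic rule that knows the model and computes $\hat y(k)$ from $u(1),\dots,u(k)$ and $y(1),\dots,y(k-1)$. Its errors are

$$e(k)=y(k)-\hat y(k),\qquad \tilde e(k)=d(k)-\hat y(k).$$

The algorithm is *$L_2$-stable* if $\varepsilon\in L_2$ always implies $\tilde e\in L_2$. It has *gain* $\gamma$ if, for some constant $C$,

$$\sum_{k=1}^N\|\tilde e(k)\|^2\le C+\gamma^2\sum_{k=1}^N\|\varepsilon(k)\|^2 \tag{2}$$

for all $N$, weights, initial states, inputs and disturbances.

A *profile* is a positive nonincreasing sequence $\beta(k)\to0$. A model has *state forgetting* $\beta$ if there is a constant $C_0$ such that

$$\|X(k)-\bar X(k)\|\le C_0\beta(k),\qquad k\ge1, \tag{3}$$

for any two trajectories in $\mathcal X$ with the same weights and inputs. It has *output forgetting* $\beta$ if (3) holds for $d$ in place of $X$. Our upper bound needs only this weaker property.

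The algorithm treats each measured node separately, so we describe it for $l=1$, scaled so that $|d|\le1$. Fix $0<\delta<1/28$.

**(a) Scales.** For $j\ge0$ put $h_j=2^{1-j}$. Let $\chi_j$ be the odd function that, on $[0,\infty)$, vanishes outside $(h_j/2,2h_j)$, equals $h_j$ at $h_j$, and is linear on each side of $h_j$ in that interval. Then $\chi_j$ is 2-Lipschitz, $|\chi_j|\le h_j$, and $\sum_j\chi_j(t)=t$ for $|t|\le2$.

**(b) Banks.** Let $\mathcal B_j\subset\Theta\times\mathcal X$ be a finite set of initialized networks. Each $f\in\mathcal B_j$ is driven by the input and produces $d_f(k)$. We require that every initialized network of the model have an output within $\delta h_j$ of that of some member, for all inputs and times. Each member has a weight $\omega_f$, initially one.

**(c) Prediction.** Put

$$M_j(t)=\frac{\sum_{f\in\mathcal B_j}\omega_f\,\chi_j(d_f(k)-t)}{\sum_{f\in\mathcal B_j}\omega_f}.$$

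The sum $\sum_jM_j$ is continuous, nonnegative at $-1$ and nonpositive at $1$. Let $\hat y(k)$ be its smallest zero in $[-1,1]$.

**(d) Update.** Call scale $j$ *active* if $h_j\ge\delta|e(k)|$. At active scales only, set

$$\omega_f\leftarrow\omega_f\big(1+\alpha_je(k)\chi_j(d_f(k)-\hat y(k))\big),\qquad \alpha_j=\frac{\delta}{2h_j^2}. \tag{4}$$

The factor in (4) lies in $[1/2,3/2]$.

**Remark 1** *The algorithm combines aggregation across scales [8], the product update of [10], and the zero-finding step of defensive forecasting [11].*

## 3. Robust stability analysis

We first collect the tools for the tanh constructions. We then prove the upper bound and the lower bounds. A prime denotes the value of a variable at the next step, and $c,C$ denote positive constants that may change from line to line.

### 3.1 Mathematical preliminaries

If $t\ne0$ and $t'=t(1-\mu t^2)$ with $0\le\mu t^2\le1/8$, then

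$$2\mu\le (t')^{-2}-t^{-2}\le3\mu. \tag{5}$$

The lower bound needs only $0\le\mu t^2<1$. Consequently, for $t_k\ge0$ and $0<p\le1/2$,

$$t_{k+1}\le\max\{Ck^{-p},\,t_k-ct_k^3\}\ \text{ for all }k\ge1\quad\Longrightarrow\quad t_k=O(k^{-p}). \tag{6}$$

Indeed, if $t_k>C\lfloor k/2\rfloor^{-p}$, backward induction shows that the second alternative applies at every step from $\lfloor k/2\rfloor$ to $k$. Then (5) gives $t_k^{-2}\ge ck$.

The first lemma refines the classical finite-difference construction of polynomials [12] to give a *relative* error.

**Lemma 1** *Let $x^a=x_1^{a_1}\cdots x_m^{a_m}$ with all $a_i\ge1$, and let $\eta>0$. There is a linear combination $F(x,u)$ of tanh neurons such that $F(x,0)=0$ and*

$$F(x,1)=x^a(1+E(x)),\qquad |E(x)|\le\eta\|x\|_\infty^8\quad\text{on }[-1,1]^m. \tag{7}$$

**Proof:** Put $A=\sum a_i$ and $\psi(t,u)=\tanh(b+t+u)-\tanh(b+t)$. Since $\psi(\cdot,1)$ is not a polynomial, we can choose $b$ so that its $A$th derivative at zero is nonzero. By Vandermonde's determinant there are numbers $c_{i,\nu}$, $1\le\nu\le A+9$, such that $\sum_\nu c_{i,\nu}\nu^q$ equals one for $q=a_i$ and zero for the other $q\in\{0,\dots,A+8\}$. Consider

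$$G(x,u)=\sum_{\nu_1,\dots,\nu_m}\Big(\prod_ic_{i,\nu_i}\Big)\psi\Big(\sum_i\nu_ix_i,\,u\Big).$$

In every Taylor monomial of $G(x,1)$, the exponent of each $x_i$ either equals $a_i$ or exceeds $A+8$. Hence $G(x,1)=c_*x^a(1+O(\|x\|^8))$ near zero, with $c_*\neq0$. Take $F=G(\tau x,u)/(c_*\tau^A)$ for small $\tau>0$. ■

Suppose the input selects one of finitely many *commands* by one-hot coding, and each command specifies a polynomial update. By Lemma 1, a tanh network (1) performs these updates with each monomial multiplied by its own factor $1+E$. This factor depends only on the variables of that monomial. Constants and zero updates are exact. We call this network an *$\eta$-realization*.

We also use a command load$(\vartheta)$, $\vartheta\in[0,1]$, which sets one node to a multiple of $w-\vartheta$, where $w\in[0,1]$ is unknown. It is realized exactly by $(w\tanh u_{\rm load}-\tanh u_*)/\tanh1$. Here $u_*\in[0,1]$ is an extra input that is zero under the other commands. Thus $w$ determines a single entry of $V$.

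**Lemma 2** *Consider a model with $l=1$, $|d|\le1$, a known initial state, and one unknown $w\in[0,1]$ on which the weights depend continuously. Suppose there are $c\in(0,1]$ and $\nu_0\ge1$ with the following property. For each $\vartheta\in[0,1]$ and each integer $\nu\ge\nu_0$, there is a finite input word that, from any state, gives $d=0$ at all steps except the last, where*

$$\operatorname{sign}(w-\vartheta)\,d\ge c\,\nu^{-1/2}\quad\text{whenever }|w-\vartheta|\ge e^{-\nu}. \tag{8}$$

*Then one can assign to each $w$ an input and a disturbance in $L_2$ such that every algorithm has $\tilde e\notin L_2$ for almost every $w$.*

**Proof:** Let $w$ be uniformly distributed. We apply such words in succession. The disturbance rounds the last output of word $j$ away from zero to a multiple of $1/j$, and vanishes elsewhere. Its energy is at most $\sum j^{-2}$.

Let $S_j$ be the set of weights that give the same measurements as $w$ during the first $j$ words. Almost surely, all these sets have positive measure. For word $j$, take $\vartheta$ to be a median of $S_{j-1}$, and take the least integer $\nu_j\ge\nu_0$ with $e^{-\nu_j}\le|S_{j-1}|/8$. On null sets choose arbitrarily.

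Given the earlier measurements, the prediction of the last output is fixed. Each sign in (8) occurs with conditional probability at least $3/8$. Hence $Z_j=\min\{1,e^2\}$, evaluated at that step, has conditional mean $m_j\ge3c^2/(8\nu_j)$.

There are at most $(2j+1)^j$ possible sets $S_j$, so $|S_j|<(4j+2)^{-j}$ has probability at most $2^{-j}$. By the Borel–Cantelli lemma, almost surely $\nu_j=O(j\ln j)$, and so $\sum m_j=\infty$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_{i\le j}(m_i/2-Z_i)$ is a nonnegative supermartingale. It is therefore almost surely bounded, which forces $\sum Z_j=\infty$. Thus $e\notin L_2$, and $\tilde e=e-\varepsilon\notin L_2$. ■

The last lemma concerns the damped integrator chain

$$f_j(\xi)=\xi_{j+1}-\xi_0^2\xi_j,\qquad 0\le j\le D,\qquad \xi_{D+1}=0. \tag{9}$$

It uses the following theorem of Rosier [13]. Suppose a continuous vector field $f$ is homogeneous for a dilation with positive weights, and its origin is asymptotically stable. Then there is a continuous positive definite function $\mathcal V$, homogeneous of positive degree for that dilation, which off the origin is smooth and satisfies $\nabla\mathcal V\cdot f<0$.

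**Lemma 3** *For each $D$ there are $c>0$ and a continuous positive definite function $\mathcal N$, with $|\xi_j|\le C\mathcal N(\xi)^{2j+1}$, having the following property. If $\mathcal N(\xi)\le h\le c$ and*

$$|\xi_j'-\xi_j-f_j(\xi)|\le ch^{2j+3}\quad\text{for all }j,$$

*then $\mathcal N(\xi')\le h-ch^3$.*

**Proof:** The solutions of $\dot\xi=f(\xi)$ are

$$\xi_j(t)=P^{(j)}(t)\Big(1+2\int_0^tP^2\Big)^{-1/2},$$

where $P$ is a polynomial of degree at most $D$. Equivalence of norms and rescaling give $P^{(j)}(t)^2\le Ct^{-2j-1}\int_0^tP^2$. So all solutions tend to zero uniformly. Together with continuous dependence on bounded time intervals, this gives asymptotic stability.

The field is homogeneous of degree two for the dilation $\xi_j\mapsto h^{2j+1}\xi_j$. Let $\mathcal N$ be the power of Rosier's function that has degree one. Homogeneity gives the bound on $|\xi_j|$.

The case $h=0$ is trivial. Otherwise, dilating by $1/h$ turns the hypothesis into $\zeta'=\zeta+h^2(f(\zeta)+O(c))$ with $\mathcal N(\zeta)\le1$. On the compact set $\{1/2\le\mathcal N\le1\}$ we have $\nabla\mathcal N\cdot f\le-c_0<0$. There Taylor's formula gives, for small $c$,

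$$\mathcal N(\zeta')\le1-h^2(c_0-O(c))\le1-ch^2.$$

On $\{\mathcal N\le1/2\}$, the bound $\mathcal N(\zeta')\le1-ch^2$ follows from uniform continuity. ■

### 3.2 Stability under square-summable forgetting

**Theorem 1** *Let a model have output forgetting $\beta$, and let $\gamma>1$. If $\sum\beta(k)^2<\infty$, the algorithm of Section 2, with suitable $\delta$ and banks, has gain $\gamma$. For an arbitrary profile and a known horizon $N$, it satisfies (2) at that horizon with $C=C_1(1+\sum_{k\le N}\beta(k)^2)$, where $C_1$ does not depend on $N$.*

**Proof:** *(i) Size of the banks.* Let $K$ be a Lipschitz constant of (1) in the weights and the state, uniform over $U$. Two networks whose weights and initial states each differ by at most $\rho$ stay within $2\rho(K+1)^t$ of each other for $t$ steps.

Let $t_j$ be the least $t\ge1$ with $C_0\beta(t)\le\delta h_j/2$. Take $\mathcal B_j$ to be a smallest $\rho$-net of $\Theta\times\mathcal X$, with $\rho=\delta h_j(K+1)^{-t_j}/4$. The nearest member tracks the true output within $\delta h_j/2$ up to time $t_j$.

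For $k>t_j$ we truncate the past, as in [4]. Restart that member from the true state at time $k-t_j$. The restarted copy is within $\delta h_j/2$ of $d(k)$ by the Lipschitz bound. By forgetting, it is also within $\delta h_j/2$ of the member's own output. So requirement (b) holds, and $\ln|\mathcal B_j|\le C(j+t_j)$.

Since $t_j=1+\#\{k:h_j<2C_0\beta(k)/\delta\}$, summing geometric series gives

$$\Psi_0:=\sum_j\alpha_j^{-1}\ln|\mathcal B_j|\le C\Big(1+\sum_k\beta(k)^2\Big). \tag{10}$$

For a known horizon, requirement (b) is needed only up to time $N$. Replacing $t_j$ by $\min\{t_j,N\}$ then restricts the last sum to $k\le N$.

*(ii) Energy balance.* Let $f_j\in\mathcal B_j$ track the true network, and define

$$\Psi=\sum_j\alpha_j^{-1}\ln\frac{\sum_{f\in\mathcal B_j}\omega_f}{\omega_{f_j}}\ge0 .$$

Its initial value is $\Psi_0$. Fix a step and write $\chi_j^*=\chi_j(d_{f_j}-\hat y)$. Using $t-t^2\le\ln(1+t)\le t$ for $|t|\le1/2$,

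$$\Psi'-\Psi\le\sum_{j\text{ active}}\big(eM_j(\hat y)-e\chi_j^*+\alpha_je^2(\chi_j^*)^2\big). \tag{11}$$

The inactive scales have $\sum h_j\le2\delta|e|$. Extending the sums of the first two terms to all $j$ therefore costs at most $4\delta e^2$. After this extension, the first sum vanishes by (c).

Both $\chi_j^*$ and $\chi_j(\tilde e)$ vanish unless $4|\tilde e|/9<h_j<4|\tilde e|$. There are at most four such scales, and their sum is at most $8|\tilde e|$. Hence

$$\Big|\sum_j\chi_j^*-\tilde e\Big|\le16\delta|\tilde e|,\qquad\sum_j\alpha_j(\chi_j^*)^2\le2\delta .$$

Substituting in (11) gives $\Psi'-\Psi\le-e\tilde e+14\delta(e^2+\tilde e^2)$. Now use $2e\tilde e=e^2+\tilde e^2-\varepsilon^2$ and sum over time:

$$(1-28\delta)\sum_{k\le N}\big(e(k)^2+\tilde e(k)^2\big)\le2\Psi_0+\sum_{k\le N}\varepsilon(k)^2 .$$

Choose $\delta$ so that $(1-28\delta)^{-1}\le\gamma^2$. ■

**Remark 2** *Once (10) is known, a finite error bound for $\varepsilon=0$ also follows from [9]. Part (ii) extends it to disturbed data.*

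### 3.3 Lower bound for every profile

The next example reads a sign sequence out of one real weight. This device is familiar from the simulation of Turing machines by RNN [14]. Here it runs inside a shrinking envelope.

**Theorem 2** *For each profile $\beta$ and each $\Lambda\ge3$, there is a network with state forgetting $\beta$ that has no input, three feedback nodes, seven nondecreasing Lipschitz neurons and one unknown weight, and that satisfies the following from a known initial state.*

*i) If only the first node is measured and $\varepsilon=0$, then for every algorithm there is a value of the weight such that*

$$\sum_{k=1}^N\tilde e(k)^2\ge\frac18\sum_{k=2}^N\beta(k)^2\quad\text{for all }N.$$

*ii) If all nodes are measured and $\sum\beta(k)^2=\infty$, no algorithm has gain below $(\Lambda-2)/2$.*

**Proof:** Write $t_+=\max\{t,0\}$ and define

$$r_k=\sum_{j\ge1}\big(\beta(j)-\beta(j+1)\big)(1-k/j)_+,\qquad k\ge0 .$$

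Then $r_k\le\beta(k+1)$, and $r_k\ge\beta(2k)/2$ for $k\ge1$. The sequence is positive and convex and tends to zero, so it decreases strictly. Define $g(r_k)=r_{k+1}$ and $g(0)=0$, interpolate linearly, and extend by constants. Convexity makes $g$ a 1-Lipschitz nondecreasing function.

For $r\ge0$, the function $S(z,r)=(z+r)_+-(z-r)_+-r_+$ clips $z$ to $[-r,r]$. The network is

$$\begin{cases}q'=S(\Lambda z,r),\\ z'=\Lambda S(z,r)-(\Lambda-1)S(\Lambda z,r)+w\,\dfrac{(r-r_1)_+}{r_0-r_1},\\ r'=g(r),\end{cases} \tag{12}$$

with $|w|\le r_1$, on the invariant box $|q|\le r_0$, $|z|\le2\Lambda r_0$, $0\le r\le r_0$. From any initial state we have $r(k)\le r_k$, so the term containing $w$ acts only at the first step. Therefore $\|X(k)\|_\infty\le2\Lambda r_{k-1}\le2\Lambda\beta(k)$, which proves state forgetting.

Start from $(0,0,r_0)$. Then $q(1)=0$, $z(1)=w$ and $r(k)=r_k$. For $k\ge1$ put $I_k^\pm=\pm[(1-2/\Lambda)r_k,\,r_k]$. If $z(k)\in I_k^\pm$, then

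$$q(k+1)=\pm r_k,\qquad z(k+1)=\Lambda z(k)\mp(\Lambda-1)r_k .$$

The second map sends $I_k^\pm$ onto $[-r_k,r_k]$, which contains both $I_{k+1}^+$ and $I_{k+1}^-$. By nested compactness, for every sign sequence $(\tau_k)$ there is a $w$ with $z(k)\in I_k^{\tau_k}$ for all $k\ge1$.

*i)* The prediction of $q(k+1)$ depends only on $\tau_1,\dots,\tau_{k-1}$. Choose $\tau_k$ opposite to its sign. The error is then at least $r_k$, and

$$\sum_{k=1}^{N-1}r_k^2\ge\frac14\sum_{k=1}^{N-1}\beta(2k)^2\ge\frac18\sum_{k=2}^N\beta(k)^2.$$

*ii)* Let the disturbance change the reading of $z(k)$ to $\tau_kr_k$. Its size is at most $2r_k/\Lambda$. The prediction of $z(k)$ now depends only on $\tau_1,\dots,\tau_{k-1}$, and the opposite sign forces an error of at least $(1-2/\Lambda)r_k$. Since $\sum r_k^2=\infty$, inequality (2) requires $\gamma\ge(\Lambda-2)/2$. ■

Part i) matches the horizon dependence in Theorem 1 up to constants. The two theorems also determine the worst-case gain exactly.

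**Corollary 1** *Let $\Gamma(\beta)$ be the supremum, over all models with state forgetting $\beta$, of the infimum of the attainable gains. Then*

$$\Gamma(\beta)=\begin{cases}1,&\sum\beta(k)^2<\infty,\\ \infty,&\sum\beta(k)^2=\infty.\end{cases}$$

*The same holds for output forgetting, and also when only models with $l=n$ are allowed.*

**Proof:** It remains to show $\Gamma\ge1$. Take the memoryless model $X(k)=w\in[-1,1]$ and the measurements $y\equiv0$. For one of $w=\pm1$, the error energy up to time $N$ is at least $N$, which is the disturbance energy. ■

**Remark 3** *An unmeasured node is necessary in part i). If $l=n$, project $y(k-1)$ onto $\mathcal X$ and use it as an input in place of the feedback. This gives a memoryless model whose disturbance is at most $\|\varepsilon(k)\|+2K\|\varepsilon(k-1)\|$ for $k\ge2$. Theorem 1 then yields a finite gain that depends on $K$.*

### 3.4 Analysis of tanh RNN with output forgetting

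Network (12) uses exact clipping and a tailored activation. We now remove both, beginning with the simple case in which only the output must forget.

**Theorem 3** *There is a tanh model with $n=3$, $l=1$, one unknown weight and output forgetting $k^{-1/2}$ for which the conclusion of Lemma 2 holds from the zero state. In particular, it admits no $L_2$-stable algorithm.*

**Proof:** Take an $\eta$-realization, with small $\eta$, of the following commands on the invariant box $|d|\le1$, $|r|\le1/4$, $|z|\le1/2$. Nodes that a command does not mention are set to zero.

- run: $r'=r-r^3$ and $z'=\frac54z-2z^3$.
- load$(\vartheta)$: $r'=1/4$ and $z'=(w-\vartheta)/2$.
- read: $d'=rz$.

The outputs of two trajectories can differ only at a read preceded by runs alone. There both are $O(k^{-1/2})$ by (5).

A run preserves the sign of $z$ and gives $|z'|\ge\min\{1.1|z|,1/6\}$. Suppose $|w-\vartheta|\ge e^{-\nu}$. After a load and $20\nu$ runs we have $|z|\ge1/6$, and (5) gives $r\ge c\nu^{-1/2}$. A final read yields (8). ■

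### 3.5 Analysis of tanh RNN with state forgetting

In the last example, $z$ remembers its sign for as long as the runs continue. To make the whole state forget, we must amplify $z$ quickly and yet saturate it at a vanishing amplitude, where an analytic map is almost linear. We do this by magnifying a cubic term through a chain of leaky integrators. The gain of the chain is set by a timer that the input restarts. The timer may be large without harming forgetting, because its value is then determined by the input.

**Theorem 4** *For every $0<p_0<1/2$, there is a tanh model with $l=1$, one unknown weight and state forgetting $k^{-p_0}$ for which the conclusion of Lemma 2 holds from the zero state. Its state set contains a neighbourhood of the origin. In particular, it admits no $L_2$-stable algorithm.*

**Proof:** *(i) Construction.* Choose integers $I\ge1$, $L\ge3$ and $J$, in this order, so that

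$$p:=\frac{2I+1}{4I+4}\ge p_0,\qquad 1-\frac3{L+1}>2p,\qquad J+1-L>2pJ. \tag{13}$$

Note that $3/8\le p<1/2$. Put $m=2I+2$. Then choose positive $\lambda,\kappa,s_0,\eta$, in this order, each sufficiently small in terms of all earlier constants.

The nodes are the output $d$, a clock $(r,\rho_0,\dots,\rho_{I-1})$, a timer $s$, and two chains $(x_0,\dots,x_J)$ and $(z_0,\dots,z_J)$. Write $x=x_0$, $z=z_0$, $\rho_I=r^m$ and $\sigma=(s/s_0)^L$. The clock update is

$$r'=r-\rho_0^2r/m,\qquad\rho_i'=\rho_i+\rho_{i+1}-\rho_0^2\rho_i\quad(0\le i<I). \tag{14}$$

For $v\in\{x,z\}$, the chain update is

$$v_0'=(1-v_0^2)(v_0+v_1),\qquad v_j'=(1-v_0^2)\big((1-s^2)v_j+v_{j+1}\big)\quad(1\le j\le J), \tag{15}$$

with forcing terms

$$x_{J+1}=-\lambda s^{2J+2}\sigma^{-2}x^3,\qquad z_{J+1}=\lambda s^{2J+2}\sigma^{-2}(x^2-z^2)z. \tag{16}$$

These are polynomials, since $s^{2J+2}\sigma^{-2}=s_0^{2L}s^{2(J+1-L)}$. The network is an $\eta$-realization of four commands. Nodes that a command does not mention are set to zero.

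- run: apply (14), (15) and $s'=s-\kappa s^3$.
- restart: apply (14), $s'=s_0$, $x'=r$ and $z'=z-z^3$.
- load$(\vartheta)$: $r'=s_0$ and $z'=s_0(w-\vartheta)$.
- read: $d'=z$.

Let $Q=[-s_0,s_0]^n$. In (ii)–(iv) the trajectory starts in $Q$ and receives only runs and restarts. The estimates keep all nodes in $[-1,1]$, so (7) applies at every step by induction.

*(ii) The clock.* Apply Lemma 3 to $(\rho_0,\dots,\rho_I)$, with $h$ the value of $\mathcal N$ at this vector. We have $|r|\le Ch^{2p}$, so $r^8\le Ch^6$. By (7),

$$(r')^m=r^m\big(1-\rho_0^2+O(\eta h^2+h^4)\big).$$

The realization error in $\rho_i'$ is $O(\eta h^{2i+3})$ for $i<I$. The lemma therefore gives $h'\le h-ch^3$. Thus the clock stays uniformly as small as we wish when $s_0$ is small, and

$$r(k)=O(k^{-p}),\qquad\rho_i(k)=O(k^{-1/2}). \tag{17}$$

We also need a lower bound when the initial state results from a load. Then $r$ stays positive. By (17), all factors $1+E$ in (14) are $1+O(k^{-3})$, and $\rho_0^4=O(k^{-2})$. In the ratios $\pi_i=\rho_i/r^m$, the common damping $1-\rho_0^2$ cancels:

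$$|\pi_i'|\le(1+O(k^{-2}))|\pi_i|+2|\pi_{i+1}|,\qquad\pi_I=1.$$

Hence $\pi_0=O(k^I)$. Moreover $(r')^{-2m}\le(1+O(k^{-3}))r^{-2m}+C\pi_0^2$, so $r^{-2m}=O(k^{2I+1})$. Therefore

$$r(k)\asymp k^{-p}\quad\text{after a load.} \tag{18}$$

*(iii) Before the first restart.* A run gives $s'=s(1-\mu s^2)$ with $\mu\in[\kappa/2,2\kappa]$. By (5), $|s(k)|\le\bar s_k:=(s_0^{-2}+\kappa k)^{-1/2}$. Use Lemma 3 with $D=J$, and let $h(k)$ be the maximum of $\bar s_k^{2p}$ and the values of $\mathcal N$ on the two chains.

Then $s^2\le h^{1/p}=o(h^2)$. By (13), the forcing terms are $O(h^{3+(J+1-L)/p})=o(h^{2J+3})$. These estimates hold as $h\to0$, uniformly for $\lambda,s_0\le1$. The remaining differences between the realized update and $v+f(v)$ are $O((\eta+h^2)h^{2j+3})$ in coordinate $j$. Lemma 3 gives

$$h(k+1)\le\max\{\bar s_{k+1}^{2p},\,h(k)-ch(k)^3\}.$$

So $h(k)\le h(0)$, which tends to zero with $s_0$. By (6), both chains are $O(k^{-p})$.

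*(iv) Between restarts.* A *round* is the sequence of runs following a restart. Let $t\ge0$ be the time within the round, and put $a=s^2$ and $A=|x(0)|$. Suppose $A,|z(0)|\le1/100$. We claim that throughout the round, however long it lasts,

$$|x|\le\min\{A,\sigma/8\},\qquad|z|\le\sigma/2,\qquad|v_j|\le|v_0|, \tag{19}$$

$$|z'|\le\max\{5A,\ |z|-|z|^3/2\}. \tag{20}$$

A chain with $v_0(0)=0$ stays zero. For a nonzero chain, define $\zeta_j=v_j/(\lambda a^jv_0)$ for $1\le j\le J$. These ratios start at zero. Assume inductively that (19) and $|\zeta_j|\le4^{J+1-j}$ hold up to time $t$.

Since $v_0^2\le\sigma^2\le a/s_0^2$, the realization errors in the coefficient of $v_j$ in $v_j'$ are $O(\eta a/s_0^2)$. Also

$$(a')^jv_0'=a^jv_0(1-v_0^2)\big(1+O(\lambda+\kappa+\eta/s_0^2)\,a\big).$$

The factor $1-v_0^2$ cancels in the ratios, and we obtain

$$v_0'=v_0\big(1-\mu_1v_0^2+\mu_2\lambda a\zeta_1\big),\qquad\zeta_j'=(1-\mu_3a)\zeta_j+\mu_4a\zeta_{j+1}. \tag{21}$$

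Here the coefficients $\mu_i$ vary but lie in $[1/2,2]$. The input $\zeta_{J+1}$ is $-x^2/\sigma^2$ for the $x$-chain and $(x^2-z^2)/\sigma^2$ for the $z$-chain, with each square in the numerator multiplied by $1+O(\eta)$. In particular, $|\zeta_{J+1}|\le1$. So (21) preserves the sign of $v_0$ and the bounds on $\zeta_j$. For small $\lambda$, those bounds give $|v_j|\le|v_0|$.

Call $\sum a(i)$ over an interval its *duration*. The filter in (21) has three properties.

- **(F1)** If $\pm\zeta_{J+1}\ge0$ before time $t$, then $\pm\zeta_1(t)\ge0$.
- **(F2)** $|\zeta_1(t)|\le4^J\max_{i<t}|\zeta_{J+1}(i)|$.
- **(F3)** There is $T$, depending only on $J$, with the following property. Let $B>0$. If $\pm\zeta_{J+1}\ge-200B$ before time $t$, and $\pm\zeta_{J+1}\ge B$ on an interval $[t_0,t)$ of duration at least $T$, then $\pm\zeta_1(t)\ge8^{-J}B$.

The first two follow by induction. For (F3), take the plus sign. The same induction gives $\zeta_j\ge-200\cdot4^JB$. While the input of stage $j$ is at least some $B_1>0$, each step multiplies $(B_1/4-\zeta_j)_+$ by at most $1-a/2$. For $B_1=8^{j-J}B$, we therefore have $\zeta_j\ge B_1/8$ after a duration bounded in terms of $J$. Apply this to the stages $j=J,\dots,1$ in turn.

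The *window* at time $t$ is the shortest interval $[t_0,t)$ of duration at least $T$, or $[0,t)$ if there is none. Its duration is at most $T+1$. For small $\lambda$ and $\kappa$, over any part of a window or over one step, $|v_0|$ grows and $\sigma$ shrinks by a factor of at most $1.01$.

We now complete the induction. By (F1), the $x$-chain has $\zeta_1\le0$, so $|x|$ does not increase. If $|x|\le\sigma/10$, then $|x'|\le\sigma'/8$. If $|z|\le\sigma/3$, then $|z'|\le\sigma'/2$.

In the remaining cases, respectively, $|x|\ge\sigma/11$ or $|z|\ge\sigma/4$ on the whole window. The window then excludes time zero, so it has duration at least $T$. On it, the relevant chain has $\zeta_{J+1}\le-1/200$. By (F3) and (21),

$$|v_0'|\le|v_0|\big(1-8^{-J}\lambda a/400\big),\qquad\text{whereas}\qquad\sigma'\ge\sigma(1-2L\kappa a).$$

Since $\kappa$ was chosen after $\lambda$, the ratio $|v_0|/\sigma$ does not increase. This proves (19).

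For (20), if $|z|<4A$ then $|z'|\le5A$. Otherwise $|z|\ge3A$ on the window, and it suffices to show $\zeta_1\le0$. If $A=0$ or the window is $[0,t)$, this is (F1). If not, put $B=A^2/\sigma(t)^2$. Then $\zeta_{J+1}\le-B$ on the window and $\zeta_{J+1}\le2B$ at all earlier times, so (F3) applies. This proves (20).

A restart gives $|z'|\le|z|-|z|^3/2$ and $A\le2|r|$. Together with (ii), (iii) and (20), this shows that every round satisfies $A,|z(0)|\le1/100$ when $s_0$ is small.

*(v) State forgetting.* The network is now fixed, and constants may depend on it. Consider a trajectory as above, at a global time $k$ inside a round. If the round has lasted at least $k/2$ steps, then $\sigma=O(k^{-1/2})$. Otherwise $A=O(k^{-p})$ by (17). Combining this with (iii), (19) and (20), we have at all times

$$|x(k)|\le Ck^{-p},\qquad|z(k+1)|\le\max\{Ck^{-p},\,|z(k)|-|z(k)|^3/2\}.$$

By (6), every node except $s$ is $O(k^{-p})$, uniformly over $Q$ and over all words of runs and restarts.

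Let $\mathcal X$ be the closure of the set of states reachable from $Q$, allowing all commands and any $w$ at each step. A load or a read returns all nodes other than $d$ to $Q$, and $d$ has no outgoing weights. So $\mathcal X$ is compact and invariant, and $|d|\le1$ on it. Apart from $d$, each reachable state lies on a trajectory of the kind just analysed. The bound $O(k^{-p})$ therefore holds from every reachable state, and by continuity from all of $\mathcal X$.

Now compare two trajectories with the same weight and inputs. As long as there has been no load or read, their nodes other than $s$ are $O(k^{-p})$. Their timers are $O(k^{-1/2})$ before the first restart and are equal afterwards. A load makes the two states equal. A read leaves only a difference $O(k^{-p})$ in $d$, which disappears at the next step. This proves (3) with $\beta(k)=k^{-p}\le k^{-p_0}$.

*(vi) Verification of (8).* For large $\nu$, put

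$$H=\lceil\nu^{1/(2p)}\rceil,\qquad b=H^{-p}\asymp\nu^{-1/2},\qquad\ell=\lfloor b^{-2/(L+1)}\rfloor .$$

A *block* is one restart followed by $\ell$ runs. Use the word consisting of load$(\vartheta)$, then $H$ restarts, then $\lfloor H/(\ell+1)\rfloor$ blocks, then a read. The output is zero before the read, and $z$ keeps the sign of $w-\vartheta$. By (5), the blocks begin with

$$|z|\ge s_0|w-\vartheta|(1+6H)^{-1/2}.$$

During the blocks, $r\asymp b$ by (18), and $x,z=O(b)$ by (v). Within a round, (5) gives $a(t)\asymp(t+1)^{-1}$ and $\sigma(t)^2\asymp(t+1)^{-L}$. By (F2), both chains have $\zeta_1=O(b^2\ell^L)=O(1/\ell)$. Hence (21) changes $x$ and $z$ during a round by factors

$$1+O(\ell b^2+\ell^{-1}\ln\ell)=1+o(1).$$

The restart changes $z$ by a factor $1+O(b^2)$. In particular, $x\ge c_2b$ throughout these rounds, for a constant $c_2>0$.

A block that starts with $|z|>c_2b/4$ ends with $|z|\ge c_2b/8$. In any other block, $|z|\le x/2$ throughout the round, so the $z$-chain has $\zeta_{J+1}\ge x^2/(2\sigma^2)$. By (F1), $\zeta_1\ge0$ throughout. The duration of the round tends to infinity with $\ell$, so (F3) gives $\zeta_1\ge c/\ell$ at the last run. Since $\ell b^2\asymp\ell^{-L}$ and $L\ge3$, the block multiplies $|z|$ by at least

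$$(1+c\ell^{-2})(1-C\ell b^2)\ge1+c_3\ell^{-2}.$$

Consequently, if $|w-\vartheta|\ge e^{-\nu}$, then just before the read

$$|z|\ge\min\Big\{c_2b/8,\ \ s_0(1+6H)^{-1/2}\exp\big(cH\ell^{-3}-\nu\big)\Big\}.$$

We have $H\ell^{-3}\ge H^{1-3/(L+1)}$ and $\nu\le H^{2p}$. By (13), the second entry tends to infinity with $\nu$. The read therefore satisfies (8) for all large $\nu$, and Lemma 2 applies. ■

## 4. Conclusion

For networks with Lipschitz activations and compact sets of weights, inputs and states, a forgetting profile guarantees $L_2$-stable training exactly when it is square-summable. The worst-case optimal gain is one in that case and infinite otherwise.

For tanh networks, output forgetting $k^{-p}$ guarantees stable training exactly when $p>1/2$. State forgetting $k^{-p}$ guarantees it for $p>1/2$ and does not for $p<1/2$. The case $p=1/2$ for tanh networks with state forgetting is not settled here, and the dimension of the construction in Theorem 4 grows as $p$ approaches $1/2$.
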